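# Minimax Regret of Bandits with Correlated Auxiliary Feedback for Every Reward Class

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much correlated auxiliary feedback can lower regret in the Gaussian model of Verma, Dai, Shu and Low (2023). Let $R^\star(T,v)$ be the minimax regret of a bounded reward class with noise variance $v$ and no auxiliary feedback. Suppose there are $q$ auxiliary signals with multiple correlation $\rho$, their covariance and mean functions are unknown, and each can be sampled $r$ times per reward. We prove that the minimax regret is
$$
R^\star\big(T,\ \sigma^2(1-\rho^2+\rho^2/r)\big)+R^\star\big(\min\{q,T\},\ \sigma^2\big)
$$
up to universal multiplicative and additive constants, for every reward class and all parameter values. The upper bound is a reduction that accepts any bandit algorithm. For each covariance matrix, it also learns a grouping of the extra samples that is optimal up to constants among all adaptive strategies. This can lower regret by a factor of order $\sqrt q$ relative to both sampling strategies of the earlier work.

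## 1 Introduction

In a parameterized bandit, the mean reward is an unknown member of a known class, such as the linear functions or a ball in a kernel space. The regret depends on the class and on the noise. Many systems record other measurements that share part of this noise. A scheduler sees queue lengths along with completion times, and a simulator reports intermediate outputs along with its objective. Such *auxiliary feedback* can serve as a control variate (Nelson, 1990).

Verma et al. (2023) use this idea to replace each reward by a less noisy *hybrid reward*. Their main result (Theorem 4, with Theorem 2 as its linear case) concerns a family of confidence-bound algorithms called Auxiliary Feedback Compatible (AFC). In a round $t$ that exceeds the number $q$ of signals, it multiplies the algorithm's instantaneous regret bound by a factor of order
$$
\Big[\Big(1+\frac{a(e)\,q}{t-q-3}\Big)(1-\rho_e^2)\Big]^{1/2},\qquad a(e)\le1 .
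$$
Here $\rho_e=\rho$ if the auxiliary mean functions are known. Otherwise $\rho_e\le\rho$ depends on whether extra auxiliary samples follow the Independent Samples (IS) or the Multi-Fidelity (MF) strategy.

This result compares two upper bounds. It does not cover general algorithms or large $q$, and its authors note that the best sampling strategy is unknown. We therefore ask:

***What is the least regret attainable with auxiliary feedback, over all algorithms and all sampling strategies?***

We answer this up to universal constants. To each covariance matrix $\Sigma$ and sampling budget we attach an *effective variance* $v_\star(\Sigma)$. We show that any bandit algorithm can be run at a noise level of order $v_\star(\Sigma)$ after $O(q)$ rounds, with no knowledge of $\Sigma$ and no assumption on the auxiliary functions (Theorems 1 and 3). The reduction turns hybrid rewards of unknown variance into exactly Gaussian rewards of known variance, and it loses no logarithmic factor.

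Two lower bounds match this. No policy improves on the noise level $v_\star(\Sigma)$ by more than a factor of two in regret, even if it knows $\Sigma$ (Theorem 3). When $\Sigma$ is unknown, the first $q$ rounds are as hard, up to constants, as they are without auxiliary feedback (Theorem 2). Together these give the formula in the abstract (Theorem 4). Section 5 gives the explicit linear rate, the $\sqrt q$ separation from IS and MF, and a version with a sharp leading constant.

### 1.1 Related work

**Auxiliary feedback in bandits:** Control variates for finitely many arms are studied by Verma and Hanawal (2021), by Ji et al. (2025) with offline estimates of their means, and by Verma et al. (2026) when they are only sometimes observed. Ma et al. (2026) match a known-correlation oracle in best-arm identification with one proxy. For large action sets, the closest work after Verma et al. (2023) is Huang et al. (2026), who prove upper bounds for a variant of GP-UCB with one signal whose mean is estimated offline. We know of no earlier matching bounds for general reward classes, for the dependence on $q$, or over sampling strategies.

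**Sample allocation:** IS and MF come from Gorodetsky et al. (2020). Our effective variance is that of the multilevel best linear unbiased estimator of Schaden and Ullmann (2020), who also optimize it over groups of samples. Xu et al. (2022) learn an allocation from pilot samples. These works estimate a single mean. Our lower bound on regret combines the equivalence theorem of optimal design (Kiefer, 1974), a least favorable direction (Stein, 1956), and the simulation of one experiment by another (Blackwell, 1953).

**Exact simulation:** We use the Bernoulli factory of Huber (2016), the power-series device of Nacu and Peres (2005), and Poisson thinning as in Beskos and Roberts (2005). Lee and Wadhwa (2026) also combine Gaussian queries, a Bernoulli factory and rejection sampling, in a quantum estimation problem.

## 2 Problem setting

Let $\mathcal X$ be an action set and $\mathcal F$ any class of measurable reward functions on it. We scale rewards so that $\Delta_f(x)=\sup f-f(x)\le1$. In round $t$ the learner selects $x_t$ and observes
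$$
o_t=(y_t,w_t)\sim N\big((f(x_t),g(x_t)),\,\Sigma\big),
$$
with independent noise across rounds. Here $f\in\mathcal F$, and $g:\mathcal X\to\mathbb R^q$ is an arbitrary measurable function with $q\ge1$. The regret of a policy $\pi$ is $\mathfrak R_T(\pi)=\sum_{t\le T}\Delta_f(x_t)$.

The matrix $\Sigma$ is positive definite, indexed by $0,\dots,q$, and common to all actions, as in the analysis of Verma et al. (2023). The learner knows only a bound $\sigma^2\ge\Sigma_{00}$. The variance of the reward given the auxiliary feedback is $\eta^2(\Sigma)=1/(\Sigma^{-1})_{00}$. For $\rho\in[0,1)$, put
$$
\mathcal C(\sigma,\rho)=\{\Sigma:\ \Sigma_{00}\le\sigma^2,\ \ \eta^2(\Sigma)\le(1-\rho^2)\sigma^2\}.
$$

**Extra samples.** When $g$ is unknown, the learner may request finitely many extra samples in each round, adaptively and at no cost in regret. An extra sample of a nonempty group $S\subseteq[q]$ is an independent draw from $N(g_S(x_t),\Sigma_S)$, where $\Sigma_S$ is the principal submatrix on $S$. Let $N_t=(N_{t,S})_S$ count the requests in round $t$.

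A *plan* is a nonnegative vector $m=(m_S)_S$. A *budget* $\mathcal M$ is a nonempty compact convex set of plans that is closed under decreasing coordinates. A policy is *admissible* if $\mathbb E[N_t\mid\text{past},x_t]\in\mathcal M$ in every round. The main example allows $r\ge1$ samples of each signal per reward:
$$
\mathcal M_r=\Big\{m:\ \sum_{S\ni i}m_S\le r-1\ \text{ for all } i\Big\}.
$$
It contains the IS plan, with $m_{\{i\}}=r-1$ for all $i$, and the MF plan, with $m_{[q]}=r-1$. Unequal ratios and linear cost constraints also define budgets. A fixed plan $m$ corresponds to the box $[0,m]$.

**Benchmark.** The *ordinary problem with variance $v$* reveals only a draw from $N(f(x_t),v)$, where $v$ is known. Its minimax expected regret over $\mathcal F$ in $n$ rounds is $R^\star(n,v)$. A *base algorithm* is any family $\mathfrak A(n,v)$ of policies for these problems. We write $B_f(n,v)$ for a bound on its expected regret on $f$ that is nondecreasing in $v$.

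**Notation.** We set $\bar q=\min\{q,T\}$ and $e_0=(1,0,\dots,0)^\top$. We write $A\approx_\kappa B$ if $B/\kappa\preceq A\preceq\kappa B$. The letter $C$ and the relation $\asymp$ involve only universal constants.

## 3 Known auxiliary feedback functions

In this section $g$ is known, no extra samples are taken, and $v_\star(\Sigma)=\eta^2(\Sigma)$.

### 3.1 Hybrid rewards with a prescribed variance

Given an estimate $\tilde\Sigma$, set $a_0=\eta^2(\tilde\Sigma)\,\tilde\Sigma^{-1}e_0$. The hybrid reward at action $x$ is $z=a_0^\top(y,\,w-g(x))$. With $L=0$, it satisfies
$$
z\sim N\Big(f(x),\ \sum_{j=0}^La_j^\top\Sigma a_j\Big),\qquad \sum_{j=0}^La_j^\top\tilde\Sigma a_j\le8\,v_\star(\tilde\Sigma).\tag{1}
$$
Section 4 will use several vectors $a_j$ and the factor 8.

The variance of $z$ is unknown, whereas a base algorithm may need to know its noise law exactly. We fix this by adding exactly the missing amount of noise. Two plays of one action give $(o-o')/\sqrt2\sim N(0,\Sigma)$, whatever $f$ and $g$ are, and a constant expected number of such vectors suffices.

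**Lemma 1.** *Let a positive definite matrix $\Gamma$, vectors $a_0,\dots,a_L$ and a number $u>0$ satisfy $5\sum_ja_j^\top\Gamma a_j\le u$. There is a procedure, depending only on these inputs, that reads independent $N(0,\Sigma)$ vectors and has the following property. Whenever $\Sigma\preceq\Gamma$, it reads at most 200 vectors in expectation and outputs*
$$
\zeta\sim N\Big(0,\ u-\sum_ja_j^\top\Sigma a_j\Big).
$$

The proof uses rejection sampling, with the unknown acceptance probability produced by a Bernoulli factory. All proofs are in Appendix A. If the vectors are independent of $z$, then $z+\zeta\sim N(f(x),u)$ exactly.

### 3.2 A reduction for arbitrary bandit algorithms

We divide time into *steps* of four rounds, all playing the action currently requested by a copy of the base algorithm. The first two rounds of a step are used to estimate $\Sigma$. The last two are used to answer the request.

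> **Algorithm Exact-AF.** Input: $\mathfrak A$, $T$, $\sigma^2$. Put $n_k=2^k\cdot128q$ for $k\ge0$. Stop after $T$ rounds.
>
> 1. **Initial copy.** Start $\mathfrak A(\min\{n_0,T\},5\sigma^2)$. For this copy use $z=y$, and apply Lemma 1 to the reward coordinate alone, with $a_0=1$, $\Gamma=\sigma^2$ and $u=5\sigma^2$.
> 2. **Answering a request.** In the first step of the request, form $z$ from the third round. In each further step, use the third and fourth rounds to give one noise vector to the procedure of Lemma 1. When it outputs $\zeta$, return $z+\zeta$ to the copy.
> 3. **Estimation.** In every step $j$, record $D_j=(o_{4j-3}-o_{4j-2})/\sqrt2$. After step $n_k$, compute $\hat\Sigma_k=n_k^{-1}\sum_{j\le n_k}D_jD_j^\top$.
> 4. **Restart.** After step $n_k$, if $k=0$ or $\tilde\Sigma\not\approx_4\hat\Sigma_k$, abandon the current copy and its pending request. Set $\tilde\Sigma=\hat\Sigma_k$ and $\Gamma=8\tilde\Sigma$. Let $u$ be the least integer power of two that is at least $320\,v_\star(\tilde\Sigma)$. Start a new copy $\mathfrak A(T,u)$, using the hybrid reward (1) for $\tilde\Sigma$.

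**Theorem 1.** *Let $g$ be known. For every base algorithm, every $f\in\mathcal F$ and every $\Sigma$ with $\Sigma_{00}\le\sigma^2$, Exact-AF satisfies*
$$
\mathbb E\,\mathfrak R_T\le C\Big[B_f\big(T,\,Cv_\star(\Sigma)\big)+B_f\big(\min\{128q,T\},\,5\sigma^2\big)+1\Big].\tag{2}
$$
*In particular, for a nearly minimax base algorithm,*
$$
\mathbb E\,\mathfrak R_T\le C\Big[R^\star\big(T,v_\star(\Sigma)\big)+R^\star(\bar q,\sigma^2)+1\Big].\tag{3}
$$

The theorem needs no AFC condition. Since (2) holds for each $f$, it also transfers gap-dependent and Bayesian guarantees. No logarithm appears because restarts occur only when two estimates disagree, which happens a constant number of times in expectation.

### 3.3 The cost of learning the covariance

The second term in (3) is necessary for every reward class.

**Theorem 2.** *For all $\mathcal F,T,q,\sigma,\rho$ and every policy $\pi$,*
$$
\sup_{f\in\mathcal F,\ \Sigma\in\mathcal C(\sigma,\rho)}\mathbb E\,\mathfrak R_T(\pi)\ \ge\ \frac{R^\star(\bar q,\sigma^2)}{512}-2 .
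$$
*This holds even if $\pi$ knows that $g=0$ and may take any number of extra samples at any actions.*

The proof draws the control variate coefficient at random. For about $q/16$ rounds, a learner in the ordinary problem can then generate the auxiliary feedback on its own.

## 4 Unknown auxiliary feedback functions

We now fix a budget $\mathcal M$ and assume nothing about $g$.

### 4.1 Effective variance of a sampling budget

Let $Q_S$ be $\Sigma_S^{-1}$, padded with zeros to the size of $\Sigma$. Define
$$
J(m)=\Sigma^{-1}+\sum_Sm_SQ_S,\qquad v(\Sigma,m)=e_0^\top J(m)^{-1}e_0,\qquad v_\star(\Sigma)=\min_{m\in\mathcal M}v(\Sigma,m).
$$
For an integer plan, the Gauss–Markov theorem shows that $v(\Sigma,m)$ is the least variance of a linear unbiased estimator of $f(x)$ from one round (Schaden and Ullmann, 2020). For the IS and MF plans, it is therefore at most the variance $(1-\rho_e^2)\sigma^2$ of Verma et al. (2023), normalized per reward sample.

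**Lemma 2.**

*(a) If $\Sigma\preceq\kappa\Sigma'$, then $v_\star(\Sigma)\le\kappa\,v_\star(\Sigma')$.*

*(b) There is $h\in\mathbb R^{q+1}$ with $h_0=1$ and $h^\top J(m)h\le1/v_\star(\Sigma)$ for all $m\in\mathcal M$.*

*(c) The MF plan in $\mathcal M_r$ has $v(\Sigma,m)=(1-1/r)\,\eta^2(\Sigma)+\Sigma_{00}/r$. It is optimal in $\mathcal M_r$ when $\Sigma_{[q]}=I$.*

Part (b) gives one direction in which every plan collects little information. The optimal plan may be fractional and spread over many groups. The next lemma rounds it with a loss that does not depend on $q$.

**Lemma 3.** *Given a positive definite $\tilde\Sigma$, one can draw an integer plan $N$ with $\mathbb EN\in\mathcal M$, together with vectors $a_0,\dots,a_L$, such that the following holds. One round with plan $N$ yields a hybrid reward $z$ that satisfies (1) conditionally on the draw, for all $f$, $g$ and $\Sigma$.*

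### 4.2 Minimax regret

We run Exact-AF with the hybrid reward of Lemma 3, drawing a fresh plan each time $z$ is formed.

**Theorem 3.** *Fix any class $\mathcal F$ and any budget $\mathcal M$.*

*(a) Exact-AF is admissible and satisfies (2) and (3) for every $g$.*

*(b) Fix $\Sigma$ and take $h$ from Lemma 2(b). Every admissible policy $\pi$, even one that knows $\Sigma$ and knows that $g_i=h_if$ for all $i$, satisfies*
$$
\sup_{f\in\mathcal F}\mathbb E\,\mathfrak R_T(\pi)\ \ge\ \tfrac12R^\star\big(T,v_\star(\Sigma)\big).
$$
*The factor $\frac12$ can be dropped if $N_t\in\mathcal M$ always. The bound also holds without this factor in the setting of Section 3, with $g=0$.*

Thus $v_\star(\Sigma)$ is the right noise level for each individual covariance matrix. The hard auxiliary functions are multiples of $f$. Hence assuming that $g$ lies in the same linear or kernel space as $f$ does not lower the worst-case regret.

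We can now state the main result. For $r\in[1,\infty)$, let $R^{\rm AF}_T$ be the minimax expected regret of policies admissible for $\mathcal M_r$, over all $f\in\mathcal F$, all $g$ and all $\Sigma\in\mathcal C(\sigma,\rho)$. Let $r=\infty$ denote the case of known $g$. Put
$$
v_r=\sigma^2\big(1-\rho^2+\rho^2/r\big).
$$

**Theorem 4.** *For every class $\mathcal F$ and all $T,q\ge1$, $\sigma>0$, $\rho\in[0,1)$ and $r\in[1,\infty]$,*
$$
1+R_T^{\rm AF}\ \asymp\ 1+R^\star(T,v_r)+R^\star(\bar q,\sigma^2).
$$
*The upper bound is attained without knowing $\rho$.*

## 5 Consequences

**Linear bandits.** On the unit ball, Theorem 4 gives an explicit rate with no logarithmic gap.

**Corollary 1.** *Let $\mathcal X$ be the Euclidean unit ball in $\mathbb R^d$ and $\mathcal F=\{x\mapsto x^\top\theta:\|\theta\|\le1/2\}$. Then*
$$
1+R_T^{\rm AF}\asymp\min\Big\{T,\ \ d+d\sqrt{v_rT}+\min\big(\bar q,\ d\sigma\sqrt{\bar q}\big)\Big\}.
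$$
*The rate is unchanged if extra samples may be taken at any actions and times, including before round one, provided their expected total count lies in $T\mathcal M_r$.*

For $\max\{d,d^2\sigma^2\}\le q\le T$, this rate is $d+d\sigma\sqrt{(1-\rho^2+\rho^2/r)T+q}$.

**Comparison with IS and MF.** The proof of Theorem 4 shows that the MF plan suffices in the worst case over $\mathcal C(\sigma,\rho)$. For a given covariance matrix, both IS and MF can be far from optimal.

**Proposition 1.** *Let $r=2$ and let $q$ be even. There is $\Sigma$ with $\Sigma_{00}=1$ such that $v_\star(\Sigma)\le2/q$, while $v(\Sigma,m)\ge1/2$ for both the IS and the MF plan.*

Take this $\Sigma$, the linear class above and a large $T$. Exact-AF has regret $O(d\sqrt{T/q})$. By Theorem 3(b) with the budget $[0,m]$, every policy that follows IS or MF has worst-case regret $\Omega(d\sqrt T)$, whatever estimator it uses.

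**Leading constant.** The constants in Theorem 1 are large. They can be removed from the leading term if the base algorithm needs only an upper bound on the variance, as OFUL does (Abbasi-Yadkori et al., 2011).

**Proposition 2.** *Let $g$ be known, or let $\mathcal M=[0,m]$ for an integer plan $m$. Suppose $\mathfrak A(n,u)$ has expected regret at most $B_f(n,u)$ under every fixed noise variance in $(0,u]$. For $\varepsilon\in(0,1]$ and $n=\lceil C(q+\log T)/\varepsilon^2\rceil$, there is a policy that does not know $\Sigma$, never exceeds the plan, and satisfies*
$$
\mathbb E\,\mathfrak R_T\le B_f\big(T,(1+\varepsilon)v_\star(\Sigma)\big)+2B_f\big(\min\{n,T\},\sigma^2\big)+1 .
$$

For such policies, the lower bound of Theorem 3(b) is $R^\star(T,v_\star(\Sigma))$ with constant one.

## 6 Conclusion

For every bounded reward class, the minimax regret with auxiliary feedback is, up to constants, the sum of two ordinary minimax regrets. One is for $T$ rounds at the effective variance, and the other is for $\min\{q,T\}$ rounds at the original variance.

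The results assume Gaussian noise with an action-independent covariance. The reduction repeats actions, so it does not cover changing contexts. The program defining $v_\star$ is convex but can have $2^q-1$ variables, and we make no claim about its running time. Theorem 4 needs only the explicit MF plan.

## A Supplementary material

### A.1 Results used in the proofs

A *$p$-coin* is a Bernoulli variable that shows heads with probability $p$.

**Fact 1** (Huber, 2016, Theorem 1). Fix $c>1$ and $\epsilon\in(0,1)$. One algorithm turns independent $p$-coins into a $cp$-coin for every $p\le(1-\epsilon)/c$, using at most $9.5c/\epsilon$ coins in expectation.

**Fact 2** (Davidson and Szarek, 2001, Theorem II.13). Let $n\ge p$ and $s>0$. With probability at least $1-2e^{-s^2/2}$, all singular values of an $n\times p$ standard Gaussian matrix lie within $\sqrt p+s$ of $\sqrt n$.

**Fact 3** (Zhang et al., 2025). For the class in Corollary 1, $R^\star(n,v)\asymp\min\{n,\ d+d\sqrt{vn}\}$. Their lower bound of order $d$ is stated for $n\ge d$. For $n<d$, apply it in an $n$-dimensional subspace.

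**Fact 4.** $R^\star$ is nondecreasing in both arguments, and $R^\star(kn,\ell v)\le k\ell\,R^\star(n,v)$ for integers $k,\ell\ge1$.

*Proof.* For monotonicity, stop early or add independent noise. For the inequality, restart a policy $k$ times. Answer each of its requests with the average of $\ell$ plays, and stop after $kn$ rounds. ∎

### A.2 Proofs about hybrid rewards

**Proof of Lemma 1.** Rescale so that $u=1$, and discard any zero vectors $a_j$. Put
$$
\omega_j=5a_j^\top\Gamma a_j,\qquad s_j=a_j^\top\Sigma a_j/\omega_j,\qquad s=\sum_j\omega_js_j .
$$
The weights $\omega_j$ are known and sum to at most one. Also $s_j\le1/5$, so $s\le1/5$. We must sample from $N(0,1-s)$. We first build four kinds of coin, always from fresh randomness.

1. For two input vectors $D,D'$, the variable $((a_j^\top D)^2+(a_j^\top D')^2)/(2\omega_j)$ is exponential with mean $s_j$. It exceeds an independent standard exponential with probability $p_j=s_j/(1+s_j)\le1/6$. This gives a $p_j$-coin.

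2. Fact 1 with $c=3$ and $\epsilon=1/2$ gives a $3p_j$-coin from at most 57 of these coins in expectation.

3. Draw $K\ge1$ with $\mathbb P(K=k)=2\cdot3^{-k}$, so $\mathbb EK=3/2$. The probability that $K$ independent $3p_j$-coins all show heads is $2\sum_{k\ge1}p_j^k=2s_j$. Choose $j$ with probability $\omega_j$, and report tails with the remaining probability. This gives a $2s$-coin.

4. Draw $K'\ge1$ with $\mathbb P(K'=k)=2^{-k}$, so $\mathbb EK'=2$. The probability that $K'$ independent $2s$-coins all show heads is $\lambda=s/(1-s)$.

A $\lambda$-coin thus costs at most $2\cdot57\cdot\frac32\cdot2=342$ vectors in expectation.

Now draw $G\sim N(0,1)$ and then $M\sim\mathrm{Poisson}(G^2/2)$. Accept $G$ if $M$ independent $\lambda$-coins all show tails, and otherwise repeat. Given $G$, the acceptance probability is $e^{-\lambda G^2/2}$. Since $1+\lambda=1/(1-s)$, the accepted value has law $N(0,1-s)$.

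Each trial succeeds with probability $\sqrt{1-s}\ge\sqrt{4/5}$. It costs at most 171 vectors in expectation, because $\mathbb EM=1/2$. By Wald's identity, the expected total is at most $171\sqrt{5/4}<200$. ∎

**Proof of Lemma 2.** (a) The hypothesis passes to principal submatrices, and inversion reverses the order. Hence $J_\Sigma(m)\succeq J_{\Sigma'}(m)/\kappa$ for every $m$. Invert again and minimize over $m$.

(b) Let $m^\star$ be optimal and $c=J(m^\star)^{-1}e_0$. For $m\in\mathcal M$, the derivative of $v(\Sigma,\cdot)$ at $m^\star$ in the direction $m-m^\star$ is $-c^\top(J(m)-J(m^\star))c$. It is nonnegative because $\mathcal M$ is convex. Therefore
$$
c^\top J(m)c\le c^\top J(m^\star)c=c_0=v_\star(\Sigma).
$$
Take $h=c/v_\star(\Sigma)$.

(c) Let $\beta$ be the regression coefficient of the reward noise on the auxiliary noise, so that $\Sigma_{00}=\eta^2+\beta^\top\Sigma_{[q]}\beta$. For the MF plan and $b=(b_0,b_w)$,
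$$
b^\top J(m)b=(b_0-\beta^\top b_w)^2/\eta^2+r\,b_w^\top\Sigma_{[q]}^{-1}b_w .
$$
Thus $J(m)^{-1}$ is the covariance of $(\beta^\top U+\xi,\,U)$, where $U\sim N(0,\Sigma_{[q]}/r)$ and $\xi\sim N(0,\eta^2)$ are independent. Its first diagonal entry is $\eta^2+(\Sigma_{00}-\eta^2)/r$.

If $\Sigma_{[q]}=I$, then $\sum_Sm_SQ_S$ is diagonal with entries $\sum_{S\ni i}m_S\le r-1$. The MF plan attains all these bounds at once. ∎

**Proof of Lemma 3.** In this proof, $J$, $Q_S$, $v$ and $v_\star$ are computed from $\tilde\Sigma$. Let $m^\star$ be optimal, $m=m^\star/2$ and $c=J(m)^{-1}e_0$. Since $J(m)\succeq J(m^\star)/2$, we have $v(\tilde\Sigma,m)\le2v_\star$.

Round each $m_S$ independently to a neighboring integer $N_S$ with mean $m_S$. Then $\operatorname{Var}N_S\le m_S$. List the requested groups, with multiplicity, as $S_1,\dots,S_L$. Set
$$
a_j=Q_{S_j}c\quad(j\ge1),\qquad a_0=e_0-\sum_{j\ge1}a_j=\tilde\Sigma^{-1}c-\sum_S(N_S-m_S)Q_Sc .
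$$
Let $o^{(j)}$ be the $j$th extra sample, padded with zeros, and put $z=a_0^\top o+\sum_{j\ge1}a_j^\top o^{(j)}$. The vectors $a_j$ sum to $e_0$, and $a_j$ is supported on $S_j$ for $j\ge1$. So, given $N$, the variable $z$ has the law in (1).

Let $V=\sum_{j\ge0}a_j^\top\tilde\Sigma a_j$. Using $Q_S\tilde\Sigma Q_S=Q_S$ and independence of the roundings,
$$
\mathbb EV=c^\top\tilde\Sigma^{-1}c+\sum_S(\operatorname{Var}N_S+m_S)\,c^\top Q_Sc\ \le\ 2c^\top J(m)c\ \le\ 4v_\star .
$$
Hence $\mathbb P(V\le8v_\star)\ge1/2$. The value of $V$ is known before any sample is taken, so we may draw $N$ conditionally on this event. Then (1) holds, and the conditional mean of $N$ is at most $2m=m^\star$ in each coordinate. It therefore lies in $\mathcal M$. ∎

### A.3 Proofs about regret

**Proof of Theorems 1 and 3(a).** We use only (1), Lemma 1 and Lemma 2(a). The last of these also holds for $v_\star=\eta^2$, directly from its definition. Admissibility follows from Lemma 3 and $0\in\mathcal M$.

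*Step 1: the estimates.* Draw all noise vectors in advance. Each $D_j$ depends only on the noise in rounds $4j-3$ and $4j-2$, which is used nowhere else. So the $D_j$ are independent $N(0,\Sigma)$ vectors, independent of all other noise and internal randomness.

Let $E_k$ be the event $\hat\Sigma_k\approx_2\Sigma$. Since $n_k\ge64(q+1)$, Fact 2 with $s=\sqrt{n_k}/8$ places the eigenvalues of $\Sigma^{-1/2}\hat\Sigma_k\Sigma^{-1/2}$ in $[9/16,25/16]$, except with probability $2e^{-n_k/128}$. As $n_k/128\ge2^k$ and $xe^{-x}$ decreases for $x\ge1$,
$$
\sum_k\mathbb P(E_k^c)\le2\sum_ke^{-2^k}<1.1,\qquad \sum_kn_k\,\mathbb P(E_k^c)\le256\sum_k2^ke^{-2^k}<184 .
$$

*Step 2: the number of copies.* A restart that replaces $\hat\Sigma_j$ by $\hat\Sigma_k$ requires $E_j$ or $E_k$ to fail. Each index takes part in at most two such restarts. So the expected number of copies after the initial one is at most $1+2\cdot1.1<4$.

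*Step 3: inaccurate copies.* Call one of these copies *accurate* if its matrix satisfies $\tilde\Sigma\approx_8\Sigma$. After the check at step $n_k$, we always have $\tilde\Sigma\approx_4\hat\Sigma_k$. On $E_k$, the copy used in steps $n_k+1,\dots,2n_k$ is therefore accurate. Inaccurate copies thus occupy at most 184 steps in expectation, and contribute at most 736 to the expected regret.

*Step 4: accurate copies.* Condition on the whole sequence $(D_j)$. This fixes the parameters, starting step and stopping step of every copy. It leaves the law of all other randomness unchanged. For an accurate copy,
$$
\Sigma\preceq\Gamma,\qquad 5\sum_ja_j^\top\Gamma a_j\le320\,v_\star(\tilde\Sigma)\le u\le5120\,v_\star(\Sigma).
$$

Imagine letting this copy run without interruption until it has made $T$ requests. This can only increase its regret, because gaps are nonnegative and every request takes at least one step.

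Given its past, its request $x$ and the drawn plan, the variables $z$ and $\zeta$ are independent. By Lemma 1, their sum has law $N(f(x),u)$. So the requests have exactly the law they have in the ordinary problem with variance $u$. Given the past and $x$, answering a request takes at most $4(1+200)=804$ rounds in expectation, all at $x$. The expected regret of this copy is therefore at most $804\,B_f(T,5120\,v_\star(\Sigma))$.

The same argument applies to the initial copy, since $\Sigma_{00}\le\sigma^2$ and it makes at most $\min\{n_0,T\}$ requests. Adding the contributions gives
$$
\mathbb E\,\mathfrak R_T\le3216\,B_f\big(T,5120\,v_\star(\Sigma)\big)+804\,B_f\big(\min\{n_0,T\},5\sigma^2\big)+736 .
$$
This is (2). For (3), choose base policies with $B_f(n,v)=R^\star(n,v)+1$ and apply Fact 4. ∎

**Proof of Theorem 2.** For $q<16$ the claimed bound is negative. Assume $q\ge16$ and put $n=\min\{T,\lfloor q/16\rfloor\}$, so that $\bar q\le32n$.

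Take $g=0$ and
$$
w_t\sim N(0,I_q),\qquad y_t=f(x_t)+\beta^\top w_t+\xi_t,\qquad \xi_t\sim N\big(0,(1-\rho^2)\sigma^2\big),
$$
with $\xi_t$ independent of $w_t$. The resulting covariance lies in $\mathcal C(\sigma,\rho)$ whenever $\|\beta\|\le\rho\sigma$. Draw $\beta\sim N(0,\frac{\rho^2\sigma^2}{4q}I_q)$. This condition then fails with probability at most $\mathbb P(\chi^2_q>4q)\le e^{-q/2}$.

Let $W$ be the $n\times q$ matrix with rows $w_1,\dots,w_n$. Given $W$, and after averaging over $\beta$, the vector of the first $n$ reward noises is centered Gaussian with covariance
$$
\Lambda=\frac{\rho^2\sigma^2}{4q}WW^\top+(1-\rho^2)\sigma^2I_n .
$$
By Fact 2 with $s=\sqrt q/4$, the event $E=\{WW^\top\succeq\frac q4I_n\}$ has probability at least $1-2e^{-q/32}$. On $E$ we have $\Lambda\succeq\frac{\sigma^2}{16}I_n$.

Define a policy for the ordinary problem with horizon $n$ and variance $\sigma^2/16$. It first draws $W$, and plays arbitrarily if $E$ fails. Otherwise it draws $\zeta\sim N(0,\Lambda-\frac{\sigma^2}{16}I_n)$ and follows $\pi$. On receiving the reward $Y_t$, it reports $(Y_t+\zeta_t,\,w_t)$ to $\pi$. It answers requests for extra samples with fresh standard Gaussians.

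Given any $W$ in $E$, the reported reward noises have law $N(0,\Lambda)$. Hence, for each $f$, the trajectory of $\pi$ has the same conditional law as under the random $\beta$. Let $R$ be the supremum in the theorem. The ordinary policy has expected regret at most
$$
R+n\big(e^{-q/2}+2e^{-q/32}\big)\le R+2
$$
on every $f$, where we used $n\le q/16$. By Fact 4, $R+2\ge R^\star(n,\sigma^2/16)\ge R^\star(\bar q,\sigma^2)/512$. ∎

**Proof of Theorem 3(b).** Write $v=v_\star(\Sigma)$. We simulate $\pi$ in the ordinary problem with variance $v$. Suppose $\pi$ selects $x_t$, and let $\mu=f(x_t)$.

*A Brownian path from ordinary rewards.* A play of $x_t$ returns $Y$ with $Y/v\sim N(\mu/v,1/v)$. This is the law of an increment, over time $1/v$, of Brownian motion with drift $\mu$. Filling in the interval with an independent Brownian bridge does not require knowing $\mu$. Thus the simulator can generate a fresh Brownian path with drift $\mu$, paying one play for each interval of length $1/v$ that it enters.

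*Observations from the path.* Every observation owed to $\pi$ in this round has the form $N(\mu b,\Lambda)$. Here $(b,\Lambda)=(h,\Sigma)$ for the main observation, and $(b,\Lambda)=(h_S,\Sigma_S)$ for an extra sample. Put $\iota=b^\top\Lambda^{-1}b$. If $\iota=0$, the observation does not depend on $\mu$ and can be drawn directly. Otherwise, take the increment $U\sim N(\mu\iota,\iota)$ over the next $\iota$ units of time and report
$$
bU/\iota+Z,\qquad Z\sim N\big(0,\ \Lambda-bb^\top/\iota\big)\ \text{ independent}.
$$
The last matrix is positive semidefinite by Cauchy–Schwarz. Everything $\pi$ has seen depends only on the part of the path already used and on independent randomness. By independence of increments, the report has the correct conditional law $N(\mu b,\Lambda)$.

*Cost.* Round $t$ uses time $I_t=h^\top J(N_t)h>0$, and hence $\lceil vI_t\rceil\ge1$ plays. The map $J$ is affine, so admissibility and Lemma 2(b) give
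$$
\mathbb E\big[\lceil vI_t\rceil\mid\text{past},x_t\big]\le1+v\,h^\top J\big(\mathbb E[N_t\mid\text{past},x_t]\big)h\le2 .
$$
The simulation of $T$ rounds makes at least $T$ plays, with expected regret at most $2\,\mathbb E\,\mathfrak R_T(\pi)$. Stopping it after $T$ plays gives an ordinary policy, which proves the bound.

If $N_t\in\mathcal M$ always, then $vI_t\le1$ and each round takes exactly one play. In the setting of Section 3, take $h=e_0$. Then $g=0$ and $I_t=(\Sigma^{-1})_{00}=1/v$, so again each round takes one play. ∎

**Proof of Theorem 4.** By Lemma 2(c), or by definition when $r=\infty$, every $\Sigma\in\mathcal C(\sigma,\rho)$ has $v_\star(\Sigma)\le v_r$. The upper bound follows from (3).

For the lower bound, take $\Sigma$ with $\Sigma_{[q]}=I$, $\Sigma_{00}=\sigma^2$ and $\eta^2(\Sigma)=(1-\rho^2)\sigma^2$. Then $v_\star(\Sigma)=v_r$, so Theorem 3(b) gives $R_T^{\rm AF}\ge\frac12R^\star(T,v_r)$. Theorem 2 gives $R_T^{\rm AF}+2\ge R^\star(\bar q,\sigma^2)/512$. Add the two inequalities. ∎

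### A.4 Proofs for Section 5

**Proof of Corollary 1.** The first claim follows from Theorem 4 and Fact 3.

Now let $r<\infty$ and allow extra samples at any actions and times. The upper bound and Theorem 2 still apply. If $g=0$ and the reward noise is independent of the auxiliary noise, the auxiliary data carry no information, so Fact 3 gives a lower bound of order $\min\{T,d\}$. It remains to prove a lower bound of order $\min\{T,d\sqrt{v_rT}\}$. We use the standard Assouad argument.

Take $\Sigma$ as in the proof of Theorem 4 and $g_i=h_if$. Let $\theta$ be uniform on $\{\pm\delta\}^d$, where $\delta^2=\min\{dv_r/(4T),\,1/(4d)\}$. Let $\theta^i$ be $\theta$ with coordinate $i$ negated.

Define $\iota$ for each observation as in the proof of Theorem 3(b). An observation at $x$ adds $2\delta^2\iota x_i^2$ to the divergence between the laws under $\theta$ and $\theta^i$. By Lemma 2(b), the expected sum of all the $\iota$ is at most $T/v_r$. Since $\|x\|\le1$, the chain rule gives
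$$
\sum_i\mathrm{KL}(P_\theta,P_{\theta^i})\le2\delta^2T/v_r\le d/2 .
$$
By the inequalities of Pinsker and Jensen, the average over $i$ of the total variation distances is at most $1/2$. Averaging over $\theta$, the expected number of coordinates with $x_{t,i}\theta_i\le0$ is therefore at least $d/4$ in each round. Finally,
$$
\|\theta\|-x^\top\theta\ \ge\ \frac{\|\theta\|}2\Big\|x-\frac{\theta}{\|\theta\|}\Big\|^2\ \ge\ \frac{\|\theta\|}{2d}\,\#\{i:x_i\theta_i\le0\}.
$$
The expected regret is at least $T\delta\sqrt d/8=\min\{T,d\sqrt{v_rT}\}/16$. ∎

**Proof of Proposition 1.** Let $L=q/2$, and let $\xi_0,\xi_j,\xi_j'$ for $1\le j\le L$ be independent standard Gaussians. Let the reward noise be $\xi_0$. Give signals $2j-1$ and $2j$ the noises
$$
\xi_0+\sqrt q\,\xi_j+\xi_j'/\sqrt q\qquad\text{and}\qquad\sqrt q\,\xi_j .
$$
This linear map is invertible, so $\Sigma$ is positive definite.

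For MF, Lemma 2(c) gives $v(\Sigma,m)\ge1/2$. For IS, take $b=\Sigma e_0$. Then $b_0=1$ and
$$
b^\top J(m)b=1+\sum_{i\ge1}b_i^2/\Sigma_{ii}\le1+L/q=3/2 .
$$
By Cauchy–Schwarz, $v(\Sigma,m)\ge b_0^2/(b^\top J(m)b)\ge2/3$.

Now take one extra sample of each pair $\{2j-1,2j\}$. This plan lies in $\mathcal M_2$. Let $U_j$ and $U_j'$ be the values of $w_{2j-1}-w_{2j}$ in the main observation and in that extra sample. The estimator $y-\frac1{L+1}\sum_j(U_j-U_j')$ is linear and unbiased, with variance
$$
\frac1{L+1}+\frac{2L}{q(L+1)^2}=\frac1{L+1}+\frac1{(L+1)^2}\le\frac1L .
$$
Hence $v_\star(\Sigma)\le2/q$. ∎

**Proof of Proposition 2.** First run $\mathfrak A(\min\{n,T\},\sigma^2)$, playing each requested action twice and returning the average reward. This costs at most $2B_f(\min\{n,T\},\sigma^2)$.

If rounds remain, let $\hat\Sigma$ be the empirical second-moment matrix of the $n$ differences $(o-o')/\sqrt2$. These are independent $N(0,\Sigma)$ vectors. Put $\kappa=\sqrt{1+\varepsilon}$. For $C$ large enough, Fact 2 with $s=\sqrt{2\log(2T)}$ gives $\hat\Sigma\approx_\kappa\Sigma$ with probability at least $1-1/T$.

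Next, form a hybrid reward from $\hat\Sigma$. For known $g$, use the one in Section 3.1. For an integer plan, use the weights from the proof of Lemma 3 with $N=m$, without halving or rounding. In both cases $\sum_ja_j^\top\hat\Sigma a_j=v_\star(\hat\Sigma)$.

In the remaining rounds, feed these rewards directly to $\mathfrak A(T,u)$ with $u=\kappa v_\star(\hat\Sigma)$. Given the first phase, their noises are independent Gaussians with a common variance. If $\hat\Sigma\approx_\kappa\Sigma$, this variance is at most $u$, and $u\le(1+\varepsilon)v_\star(\Sigma)$ by Lemma 2(a). The complementary event adds at most one to the expected regret. ∎
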